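# Link-free Optimal Subdata Selection for Big Data Logistic Regression on Convex Covariate Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-based subdata selection for logistic regression treats the link function as known. We ask how much this knowledge is worth for estimating ratios of slopes. Suppose that the covariates have a density bounded below on a compact convex region, and that $k$ of the $n$ responses are read, with $k\to\infty$ and $k/n\to0$. For any one ratio, we show that the local asymptotic minimax risk is exactly the same whether the link is known to be logistic or only known to be smooth and increasing. A link $F$ has this property on all such regions if and only if $\sqrt{F(1-F)}/F'$ is convex. For these links and all ratios of $m$ slopes jointly, the worst-case loss of D-efficiency has exact order $m^{-1/2}$. For arbitrary smooth increasing links, the optimal variance grows by a factor of at most 4, and 4 is sharp. Under uniform subsampling the corresponding factor is unbounded.

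*Keywords:* D-optimality, Information matrix, Semiparametric efficiency, Single-index model

## 1. Introduction

Modern data sets often hold far more rows than can be fitted, or labelled, at an acceptable cost. A common remedy is to analyze only $k$ of the $n$ rows, chosen to be as informative as possible.

Random subsampling methods do this by optimizing inclusion probabilities [1]. Information-based optimal subdata selection (IBOSS) instead picks rows that imitate an optimal design [2]. Cheng, Wang and Yang [3] carried IBOSS over to logistic regression, building on the designs of [4]. Later work covers other nonlinear models [5], computes nearly optimal subdata for general parametric models [6], and allows a misspecified mean in linear regression [7]. For binary responses, these methods start from a specified link.

The ideal subdata in Theorem 3.1 of [3] has a curious feature. Its linear predictor takes only two values, $\pm c^*$, so it evaluates the link at only two points. It learns the ratios of the slopes by comparing rows that share a success probability, and such comparisons are valid under any link. However, that design leaves one covariate unconstrained. On a general region, an optimal design may put every support point at a different level of the predictor, and it then depends entirely on the link. Is this dependence ever necessary? More precisely, how much better is the best subdata for a known link than the best subdata for an unknown one?

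For a *given* covariate distribution the comparison is classical. The two efficiency bounds agree exactly when the conditional mean of the covariates given the index is affine [8, 9]. A similar linearity condition makes parametric fits consistent up to scale under a wrong link [10], and it can be induced by reweighting [11]. With one covariate, sequential logistic fits can locate a quantile of an unknown response curve [12]. Recent work develops optimal subsampling for single-index models [13] and bounds the number of queries needed to approximate the best fit with an unknown Lipschitz link [14, 15]. To our knowledge, the two efficiency bounds have not been compared after each is optimized over the selection.

We make this comparison for compact convex covariate regions. The paper (i) proves that the logistic link is worth nothing for any one ratio of slopes, and characterizes the links with this property; (ii) finds the sharp bound 4 for all smooth increasing links and all quadratic losses; (iii) determines the order of the worst-case loss of D-efficiency for the links in (i); and (iv) gives a two-stage algorithm that comes arbitrarily close to the unknown-link bound when $m$ is fixed, $k\to\infty$ and $k/n\to0$.

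Section 2 sets up the model and gives lower bounds. Section 3 contains the main theorems and the algorithm. Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the supplemental material.

## 2. Notations and Existing Methods

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i$ binary and $Z_i\in\mathbb R^m$, $m\ge2$. Put $d=m-1$ and write $z=(x,z_m)$ with $x\in\mathbb R^d$. The model is
$$\text{Prob}(Y=1\mid Z=z)=F(u),\qquad u=z_m+\theta^Tx. \tag{2.1}$$
Logistic regression with coefficients $\beta_0,\dots,\beta_m$ and $\beta_m>0$ has $\theta_j=\beta_j/\beta_m$ and $F(u)=1/(1+e^{-\beta_0-\beta_mu})$. We assume throughout:

* **(A1)** $Z$ has a density that vanishes outside a compact convex set $K$ with nonempty interior and is bounded below by a positive constant on $K$.
* **(A2)** The link $F:\mathbb R\to(0,1)$ is twice continuously differentiable and $F'>0$.

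The link is *known* if it is given up to location and scale, as in logistic regression. Define
$$r(u)=\sqrt{F(u)\{1-F(u)\}}\,/\,F'(u).$$
We use $(u,x)$ as coordinates on $K$ and call $u$ the *level*. The levels fill an interval $[a,b]$, and $K_u=\{x:(u,x)\in K\}$ is the section at level $u$.

A design is a probability measure $\xi$ on $K$. With $v^{\otimes2}=vv^T$, its information matrices for $\theta$ under a known and an unknown link are [8, 9]
$$J_{\rm kn}(\xi)=\int\frac{\{x-\ell_\xi(u)\}^{\otimes2}}{r(u)^2}\,d\xi,\qquad J_{\rm un}(\xi)=\int\frac{\{x-E_\xi(x\mid u)\}^{\otimes2}}{r(u)^2}\,d\xi .$$
Here $\ell_\xi$ is the affine least squares fit of $x$ on $u$ with weights $r^{-2}d\xi$. For a nonzero $s\times d$ matrix $B$ and $*\in\{{\rm kn},{\rm un}\}$, let
$$V_*(B)=\inf_\xi\operatorname{tr}\{BJ_*(\xi)^{-1}B^T\},$$
where $\xi$ ranges over designs with nonsingular $J_*(\xi)$. Since $J_{\rm un}\le J_{\rm kn}$ in the Loewner order, $V_{\rm un}\ge V_{\rm kn}$.

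### 2.1. Existing Approaches and Their Limitations

A *procedure* sees all covariates, reads at most $k$ responses one at a time, and returns an estimate $\hat\theta$. Each choice may be randomized and may depend on everything seen so far. This covers uniform subsampling and the algorithm of [3]. It excludes the probabilities of [1], which use all $n$ responses.

Fix $(\theta_0,F_0)$, and evaluate $V_*$ there. Let $\mathcal N_{\rm un}(\delta)$ contain the pairs $(\theta,F)$ with $\|\theta-\theta_0\|\le\delta$ and $|F^{(j)}-F_0^{(j)}|\le\delta$ on $[-1/\delta,1/\delta]$ for $j=0,1,2$. Let $\mathcal N_{\rm kn}(\delta)$ be the subset in which $F(u)=F_0(\alpha+\gamma u)$ for some $\alpha,\gamma$.

**Theorem 2.1.** *For every sequence of procedures, every $\delta>0$ and $*\in\{{\rm kn},{\rm un}\}$,*
$$\liminf_{k\to\infty}\ k\sup_{\mathcal N_*(\delta)}E\|B(\hat\theta-\theta)\|^2\ge V_*(B).$$

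Uniform subsampling uses the covariate distribution $P$ as its design. The link can then be arbitrarily valuable.

**Theorem 2.2.** *For any $K$, $\theta$, $F$ and $B$, the ratio $\operatorname{tr}\{BJ_{\rm un}(P)^{-1}B^T\}/\operatorname{tr}\{BJ_{\rm kn}(P)^{-1}B^T\}$ is unbounded over the distributions $P$ satisfying (A1).*

## 3. Link-free IBOSS Algorithm for Logistic Regression Models

### 3.1. Characterization and the proposed algorithm

Selection changes the picture. The function $r$ is convex for the logistic, probit and complementary log-log links (Section 4.1), so part (i) below applies to all three.

**Theorem 3.1.**

*(i) If $r$ is convex, then for every $K$ and every nonzero $l\in\mathbb R^d$,*
$$V_{\rm un}(l^T)=V_{\rm kn}(l^T)=\min\Big\{\frac{4r(u)^2}{t^2}:\ t>0,\ x\in K_u,\ x+tl\in K_u\Big\}. \tag{3.1}$$

*(ii) If $r$ is not convex, there is a triangle $K\subset\mathbb R^2$ with $V_{\rm un}(1)>V_{\rm kn}(1)$.*

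*(iii) For every link there are a tetrahedron $K\subset\mathbb R^3$ and a $2\times2$ matrix $B$ with $V_{\rm un}(B)>V_{\rm kn}(B)$.*

Under (i), the best subdata for $l^T\theta$ is described by just two points with the same success probability. Parts (ii) and (iii) show that neither convexity of $r$ nor the restriction to one contrast can be dropped. The loss nevertheless stays bounded.

**Theorem 3.2.** *For every link, every $K$ and every design $\xi$, there is a design $\xi'$ with $J_{\rm un}(\xi')\ge J_{\rm kn}(\xi)/4$. Hence $V_{\rm un}(B)\le4V_{\rm kn}(B)$ for all $B$. No smaller constant holds for all links, even when $m=2$.*

Under the D-criterion the loss vanishes as the number of covariates grows. Define
$$\text{Eff}(K)=\Big\{\sup_\xi\det J_{\rm un}(\xi)\Big/\sup_\xi\det J_{\rm kn}(\xi)\Big\}^{1/d}.$$

**Theorem 3.3.** *If $r$ is convex and $d\ge2$, then*
$$e^{-7/\sqrt d}\ \le\ \inf_K\text{Eff}(K)\ \le\ \Big(1+\frac2d\Big)\Big(1-\frac4{3\sqrt{d+2}}+\frac3{d+2}\Big).$$
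*In particular, $1-\inf_K\text{Eff}(K)$ has exact order $d^{-1/2}$ as $d\to\infty$.*

These results suggest selecting groups of rows that are matched on the index. The algorithm takes as inputs $K$, $B$, an integer $q$, a compact set $\Theta$ of candidate values of $\theta$, and a constant $\Lambda$. Let $T$ be a compact interval containing $z_m+\theta^Tx$ for all $z\in K$ and $\theta\in\Theta$. Let $\mathcal F$ be the class of links that satisfy, on $T$,
$$\Lambda^{-1}\le F\le1-\Lambda^{-1},\qquad\Lambda^{-1}\le F'\le\Lambda,\qquad|F''|\le\Lambda. \tag{3.2}$$
Let $K^q$ be $K$ contracted by the factor $1-1/q$ towards a fixed interior point.

**Stage 1:**

1. Read the first $k_0=\lceil k^{0.95}\rceil$ responses and put $\epsilon_0=k_0^{-2/5}$. Take a smallest subset of $\Theta\times\mathcal F$ whose regression functions (2.1) approximate all the others within $\epsilon_0$, uniformly on $K$. Let $(\tilde\theta,\tilde F)$ be the least squares fit over this subset, with associated $\tilde u$ and $\tilde r$.

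2. A *plan* is an array $z_{ij}\in K^q$, $1\le i,j\le q$, such that $v_i=\tilde u(z_{ij})$ does not depend on $j$ and
$$\tilde J=q^{-2}\sum_{i,j}(x_{ij}-\bar x_{i\cdot})^{\otimes2}/\tilde r(v_i)^2\ \ge\ I/q .$$
Choose a plan minimizing $\operatorname{tr}(B\tilde J^{-1}B^T)$.

**Stage 2:**

3. Split the other rows by row number into $q^2$ equal groups indexed by $(i,j)$, discarding any remainder. Put $M=\lfloor(k-k_0)/q^2\rfloor$, $\omega=(k/n)^{1/(m+1)}$ and $v_{ti}=v_i+(t-1)\omega/M$. For $t=1,\dots,M$, find the first row of group $(i,j)$ in the cell
$$\{z:\ \|x-x_{ij}\|\le\omega,\ \ v_{ti}\le\tilde u(z)<v_{ti}+\omega/M\}.$$
Keep $t$ if all $q^2$ rows exist, and read their responses $Y_{tij}$.

4. Put $D_{tij}=x_{tij}-\bar x_{ti\cdot}$ and $w_i=\tilde F'(v_i)/[\tilde F(v_i)\{1-\tilde F(v_i)\}]$. Summing over the selected rows, return
$$\hat\theta=\tilde\theta+A^{-1}\sum w_iD_{tij}Y_{tij},\qquad A=\sum w_i\tilde F'(v_{ti})D_{tij}^{\otimes2}.$$
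If no plan exists, or if $A\ge kI/(2q)$ fails, return $\tilde\theta$.

Stage 2 needs one pass through the covariates. Centering within matched sets removes the unknown link, in the spirit of difference-based semiparametric estimation [16].

### 3.2. Asymptotic properties

**Theorem 3.4.** *Let $m$ be fixed, $k\to\infty$ and $k/n\to0$. Suppose that $\theta_0$ is interior to $\Theta$ and that $F_0$ satisfies (3.2) strictly. For every $\epsilon>0$ and every sufficiently large $q$, there is $\delta>0$ such that the algorithm satisfies*
$$\limsup_{n\to\infty}\ k\sup_{\mathcal N_{\rm un}(\delta)}E\|B(\hat\theta-\theta)\|^2\le V_{\rm un}(B)+\epsilon .$$

Together with Theorem 2.1, this identifies $V_{\rm un}(B)$ as the local asymptotic minimax constant for an unknown link. Since $\mathcal N_{\rm kn}(\delta)\subset\mathcal N_{\rm un}(\delta)$, Theorem 3.1 gives the main conclusion. For one ratio of logistic slopes, the minimax constant is (3.1) whether or not the link is known.

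## 4. Examples

### 4.1. Common links

For the logistic link, $r=2\cosh(c/2)/\beta_m$, where $c=\beta_0+\beta_mu$. For the probit link, $r(u)^2=R(u)R(-u)$ with $R(u)=\int_0^\infty e^{-ut-t^2/2}dt$. For the complementary log-log link, $r(u)^2=\sum_{j\ge1}e^{(j-2)u}/j!$. Positive mixtures of exponentials are log-convex, so $r$ is convex in each case.

### 4.2. Logistic regression on a box

Let $K=[-1,1]^m$, $\beta_j\ne0$ and $\Psi(c)=e^c/(1+e^c)^2$. Formula (3.1) involves two points with the same linear predictor $c$ that differ only in coordinates $j$ and $m$. The largest possible difference in $\beta_jz_j$ is
$$\lambda(c)=\min\Big\{2|\beta_j|,\ 2\beta_m,\ \Big(\sum_{i=1}^m|\beta_i|-|c-\beta_0|\Big)_+\Big\}.$$
The minimax constant for $\beta_j/\beta_m$ is therefore $4\beta_j^2/\{\beta_m^2\max_c\Psi(c)\lambda(c)^2\}$. This includes the case, raised in Section 5 of [3], in which $c$ takes only positive values. For $\beta_0=0$ it equals $4\max(\beta_j^2,\beta_m^2)/\beta_m^4$.

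### 4.3. Regions with symmetric sections

Suppose that each $K_u$ is symmetric about $\ell(u)$ for an affine $\ell$, as in an ellipsoid. Averaging $\xi$ with its reflection gives a design $\xi'$ with $E_{\xi'}(x\mid u)=\ell(u)$, so $J_{\rm un}(\xi')\ge J_{\rm kn}(\xi)$. Nothing is then lost for any link or any $B$. The two-level design in [3] has this symmetry, whereas Theorems 3.1–3.3 require none.

## 5. Discussion

On a convex region, a well-chosen subdata can replace knowledge of the logistic link: exactly for one ratio of slopes, and up to a D-efficiency loss of order $m^{-1/2}$ for all of them. Convexity of the region cannot simply be dropped. If the support consists of small balls around the points used to prove Theorem 2.2, the same argument shows that every design has small $J_{\rm un}$.

The results concern bounded covariates, for which the risk has order $1/k$. The searches in Stage 1 have a cost independent of $n$, but we do not claim that they are fast, and finite-sample performance has not been studied. The best constant in Theorem 3.2 for the logistic link alone remains open. By Theorem 3.1(iii), it exceeds one.

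---

# Supplemental Material

## S. Theorems and Proofs

### S.1. Preliminaries

The matrices $J_{\rm kn}$ and $J_{\rm un}$ are the Loewner minima of $\int r^{-2}\{x-g(u)\}^{\otimes2}d\xi$ over affine $g$ and over all $g$, respectively. Three facts follow.

* On finite measures, both matrices are homogeneous and superadditive, hence concave.
* Neither changes when an affine function of $u$ is subtracted from $x$.
* An example computed with $r\equiv1$ transfers to any link. Multiply its levels by $\sigma\to0$. Then $r$ is constant on $K$ up to a factor $1+o(1)$, so $V_{\rm un}/V_{\rm kn}$ and Eff converge to their values for $r\equiv1$.

The next lemma is a form of classical design duality [17, 18]. Let $\mathcal G_{\rm kn}$ and $\mathcal G_{\rm un}$ be the affine and the polynomial maps $\mathbb R\to\mathbb R^s$.

**Lemma S.1.** *For $s\times d$ matrices $C$,*
$$h_*(C):=\max_\xi\operatorname{tr}\{CJ_*(\xi)C^T\}=\inf_{g\in\mathcal G_*}\max_{(u,x)\in K}\frac{\|Cx-g(u)\|^2}{r(u)^2}, \tag{S.1}$$
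$$V_*(B)=\sup_{C\ne0}\ \{\operatorname{tr}(BC^T)\}^2/h_*(C). \tag{S.2}$$

*Proof.* We use the minimax theorem [19]: for a separately continuous concave-convex function on a product of convex sets, one of them compact, the supremum and infimum can be exchanged.

Polynomials are dense in $L^2$ of any finite measure on $[a,b]$. Hence $\operatorname{tr}\{CJ_*(\xi)C^T\}=\inf_{g\in\mathcal G_*}\int r^{-2}\|Cx-g\|^2d\xi$. This is upper semicontinuous on the weakly compact set of designs, so its maximum is attained. The minimax theorem gives (S.1).

Let $\mathcal J$ be the closed convex hull of the matrices $J_*(\xi)$, which is compact. Put $f(J)=\sup_C\{2\operatorname{tr}(BC^T)-\operatorname{tr}(CJC^T)\}$. This function is decreasing in $J$ and equals $\operatorname{tr}(BJ^{-1}B^T)$ for nonsingular $J$. The minimax theorem, followed by optimizing the scale of $C$, shows that $\inf_{\mathcal J}f$ is the right side of (S.2).

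Clearly $V_*(B)\ge\inf_{\mathcal J}f$. Conversely, let $J\in\mathcal J$, and let $J_0$ be the nonsingular matrix of the uniform design. Then $J_\eta=(1-\eta)J+\eta J_0$ is nonsingular and $f(J_\eta)\le f(J)/(1-\eta)$. It is a limit of finite convex combinations, each dominated by some $J_*(\xi)$ by concavity. Thus $V_*(B)\le f(J_\eta)$. Let $\eta\to0$. ∎

### S.2. Proof of Theorem 2.1

We use the van Trees argument [20]. Fix $C\ne0$ and $\epsilon>0$, and choose $g$ within $\epsilon$ of the infimum in (S.1). In the unknown-link case, alter $g$ outside a neighbourhood of $[a,b]$ so that it is smooth with compact support. For $\tau\in\mathbb R^s$ put
$$\theta_\tau=\theta_0+C^T\tau,\qquad F_\tau(t)=F_0\{t-\tau^Tg(t)\}.$$
For small $\tau$ this pair lies in $\mathcal N_*(\delta)$. Its regression function $p_\tau$ has gradient $F_0'(u)\{Cx-g(u)\}$ at $\tau=0$. By uniform continuity, for $\tau$ in a small ball and all $z\in K$,
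$$\|\nabla p_\tau\|^2/\{p_\tau(1-p_\tau)\}\le h_*(C)+2\epsilon .$$

Condition on the covariates and the randomization. The likelihood $L_\tau$ of the responses read is a product of at most $k$ Bernoulli factors, whose scores are martingale differences. Hence $E_\tau\|\nabla\log L_\tau\|^2\le k\{h_*(C)+2\epsilon\}$.

Give $\tau$ a smooth prior density $\pi$ supported in the ball, with $I_\pi=\int\|\nabla\pi\|^2/\pi<\infty$. Integration by parts gives
$$E\big[\{B(\hat\theta-\theta_\tau)\}^T\nabla\log(\pi L_\tau)\big]=\operatorname{tr}(BC^T).$$
By Cauchy–Schwarz, the Bayes risk is at least $\{\operatorname{tr}(BC^T)\}^2/[k\{h_*(C)+2\epsilon\}+I_\pi]$. Multiply by $k$, let $k\to\infty$ and $\epsilon\to0$, and apply (S.2). ∎

### S.3. Proof of Theorem 2.2

Let $\xi_0$ be uniform on $m+1$ affinely independent interior points with distinct levels. Take distributions $P_j$ satisfying (A1) that converge weakly to $\xi_0$. The matrix $J_{\rm kn}$ is a Schur complement in the weighted moment matrix of $(1,u,x)$, so $J_{\rm kn}(P_j)\to J_{\rm kn}(\xi_0)$, which is nonsingular. If the polynomial $g$ interpolates the $m+1$ points, then
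$$J_{\rm un}(P_j)\le\int r^{-2}\{x-g(u)\}^{\otimes2}dP_j\to0.\qquad∎$$

### S.4. Proof of Theorem 3.1

For $c\in\mathbb R^d$, let $U(u)$ and $L(u)$ be the maximum and minimum of $c^Tx$ over $K_u$. A variable in $[L,U]$ has variance at most $(U-L)^2/4$, with equality for equal masses at the endpoints. Therefore, for every link,
$$h_{\rm un}(c^T)^{1/2}=\max_u\frac{U(u)-L(u)}{2r(u)}. \tag{S.3}$$

**(i)** Call this maximum $\kappa$. Then $U-\kappa r\le L+\kappa r$ on $[a,b]$. Convexity of $K$ makes $U$ concave and $L$ convex. Since $r$ is convex, the left side is concave and the right side is convex.

The region below the first graph and the region above the second are convex and have disjoint interiors, so a line separates them. It is not vertical, because both regions project onto $[a,b]$. Hence some affine $\ell$ satisfies $U-\kappa r\le\ell\le L+\kappa r$, that is,
$$|c^Tx-\ell(u)|\le\kappa r(u)\quad\text{on }K.$$
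By (S.1), $h_{\rm kn}(c^T)\le h_{\rm un}(c^T)$. The reverse inequality always holds, so (S.2) gives $V_{\rm un}(l^T)=V_{\rm kn}(l^T)$.

The right side of (S.3) is the support function of the compact symmetric set
$$\mathcal E=\bigcup_u\frac{K_u-K_u}{2r(u)} .$$
This set is convex. Indeed, let $\Delta_i\in K_{u_i}-K_{u_i}$, $i=1,2$. Any convex combination of the points $\Delta_i/\{2r(u_i)\}$ can be written as $\sum\mu_i\Delta_i/\{2\sum\mu_ir(u_i)\}$ with convex weights $\mu_i$. At $u=\sum\mu_iu_i$, the numerator lies in the convex set $K_u-K_u$, which contains 0, and the denominator is at least $2r(u)$.

By (S.2), $V_{\rm un}(l^T)^{1/2}$ is therefore the least $\lambda$ with $l/\lambda\in\mathcal E$. This is (3.1).

**(ii)** Take the triangle with vertices $(u_1,0)$, $(u_2,1)$, $(u_3,0)$, where $u_1<u_2<u_3$. For $c=1$ we have $L=0$, and $U$ is a tent function. Let $\bar r$ be the value at $u_2$ of the chord of $r$ over $[u_1,u_3]$.

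If an affine $\ell$ satisfies $|x-\ell(u)|\le\kappa r(u)$ at the vertices, then $1-\kappa r(u_2)\le\ell(u_2)\le\kappa\bar r$. Thus $h_{\rm kn}(1)\ge\{r(u_2)+\bar r\}^{-2}$. Whenever $U/r$ is largest at $u_2$, (S.2) and (S.3) give
$$\frac{V_{\rm un}(1)}{V_{\rm kn}(1)}\ge\Big\{\frac{2r(u_2)}{r(u_2)+\bar r}\Big\}^2. \tag{S.4}$$

Convexity is a local property. If it fails, some bounded interval contains arbitrarily short triples with $r(u_2)>\bar r$. On either side of $u_2$ we have $|(\log U)'|\ge1/(u_3-u_1)$, whereas $(\log r)'$ is locally bounded. For a short enough triple, $U/r$ is therefore largest at $u_2$, and the ratio in (S.4) exceeds one.

**(iii)** By S.1 we may take $r\equiv1$. Let $K$ have the four vertices
$$(u;x)=(\pm16;\ \tfrac45,\ \pm\tfrac35),\qquad(\pm9;\ -\tfrac35,\ \mp\tfrac45).$$
Let $\xi$ give mass $3/14$ to each of the first two and $4/14$ to each of the others. Then $\int x\,d\xi=\int ux\,d\xi=0$. Hence $B:=J_{\rm kn}(\xi)=\int xx^Td\xi$ is nonsingular with trace one, and $V_{\rm kn}(B)\le1$.

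On $K$ we have $\|x\|\le1$, with equality only at the vertices. A design with $\operatorname{tr}J_{\rm un}\ge1$ would thus be supported on the vertices. Their levels are distinct, so it would have $J_{\rm un}=0$, a contradiction. The maximum in (S.1) is attained, so $h_{\rm un}(I)<1$. Taking $C=I$ in (S.2) gives $V_{\rm un}(B)>1$. ∎

### S.5. Proof of Theorem 3.2

Choose points of $K$ at levels $a$ and $b$, and subtract from $x$ the affine function through them. By convexity,
$$0\in K_u\quad\text{for all }u\in[a,b]. \tag{S.5}$$
Obtain $\xi'$ from $\xi$ by moving half of the mass at each $(u,x)$ to $(u,0)$. Since $\frac12(x-g)^{\otimes2}+\frac12g^{\otimes2}\ge\frac14x^{\otimes2}$ for every $g$,
$$J_{\rm un}(\xi')\ge\tfrac14\int r^{-2}x^{\otimes2}d\xi\ge\tfrac14J_{\rm kn}(\xi).$$

For sharpness, let $\rho$ be a positive smooth function with $\int_{\mathbb R}1/\rho<\infty$ and $\rho(u)=1+\epsilon-u^2$ on $[-1,1]$. For small $\kappa>0$, the link $F(u)=\sin^2(\kappa\int_{-\infty}^u1/\rho)$ satisfies (A2) and has $r=\rho/(2\kappa)$. For the triangle with levels $-1,0,1$, the function $(1-|u|)/\rho(u)$ is largest at 0. The right side of (S.4) is $\{(2+2\epsilon)/(1+2\epsilon)\}^2$, which tends to 4. ∎

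### S.6. Proof of Theorem 3.3

For the lower bound, we move an optimal design onto about $\sqrt d$ levels. Each move shrinks the points slightly, and neighbouring levels share points so that they remain comparable.

**Step 1: normalization.** Assume (S.5). Put $y=x/r(u)$ and $\mathcal Y_u=K_u/r(u)$, a convex set containing 0. Every design satisfies $J_{\rm kn}\le\int yy^Td\xi$.

Let $\xi$ maximize $\det\int yy^Td\xi$. By Carathéodory's theorem it can be taken finitely supported. After a linear change of $x$, which preserves Eff, we have $\int yy^Td\xi=I$, so $\sup\det J_{\rm kn}\le1$. The Kiefer–Wolfowitz theorem [21] then states that $\|y\|^2\le d$ on $K$, with equality on the support of $\xi$.

**Step 2: moving between levels.** Put
$$\psi(u)=(b-u)/r(u),\qquad\phi(u)=(u-a)/r(u).$$
Let $y\in\mathcal Y_u$ with $u<b$. Moving along the segment towards $(b,0)$ shows that
$$y\,\psi(v)/\psi(u)\in\mathcal Y_v\qquad(u\le v\le b). \tag{S.6}$$
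If $u$ is a support level, Step 1 forces $\psi(v)\le\psi(u)$. The mirror statements hold for $\phi$ and $v\le u$.

Let $u_-<u_+$ be the extreme support levels. (If there is only one level, use the construction below with one class and all $s_j=1$.) The affine function
$$(b-u)/\psi(u_-)+(u-a)/\phi(u_+)$$
is at least $r$ at $u_-$ and $u_+$. By convexity of $r$, it is at least $r$ between them. Thus $\psi(u)/\psi(u_-)+\phi(u)/\phi(u_+)\ge1$ on the support.

Let the *left class* contain the support points with $\psi(u)\ge\psi(u_-)/2$. The remaining points form the *right class* and satisfy $\phi(u)\ge\phi(u_+)/2$.

**Step 3: a chain of blocks.** Let $N=\lceil\sqrt d\rceil$, and let the left class have mass $\mu$. Order it by level and cut it into $N$ consecutive pieces of mass $\mu/N$, splitting atoms if necessary. Let $v_j$ be the highest level in piece $j$, with $v_0=u_-$ and $v_{N+1}=v_N$. Put $s_j=\psi(v_{j+1})/\psi(v_{j-1})$. The product telescopes:
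$$\prod_{j=1}^Ns_j=\frac{\psi(v_N)^2}{\psi(v_0)\psi(v_1)}\ge\frac14. \tag{S.7}$$

A point $y$ of piece $j$ has a level $u\in[v_{j-1},v_j]$, so $s_j\le\psi(v)/\psi(u)$ for $v=v_j$ and $v=v_{j+1}$. By (S.6), $s_jy$ lies in both $\mathcal Y_{v_j}$ and $\mathcal Y_{v_{j+1}}$.

Let $\nu_j$ be the image of piece $j$ under $y\mapsto s_jy$, and let $\nu_0$ be a mass $\mu/N$ at 0. Place the block $(\nu_{j-1}+\nu_j)/2$ at level $v_j$ for $j=1,\dots,N$, and the block $\nu_N/2$ at level $v_{N+1}$. Write $\bar y_j$ for the mean of $\nu_j$ and $W_j=\int(y-\bar y_j)^{\otimes2}d\nu_j$. By superadditivity, these blocks contribute to $J_{\rm un}$ at least
$$\sum_{j=1}^NW_j+\frac\mu{4N}\sum_{j=1}^N(\bar y_j-\bar y_{j-1})^{\otimes2},\qquad\bar y_0=0. \tag{S.8}$$
Apply the mirror construction to the right class, if it is nonempty. The resulting measure has total mass $1+1/(2N)$.

**Step 4: the cost of shrinking.** Enumerate the atoms of $\xi$ after splitting, with masses $\pi_i$, vectors $y_i$ and shrinkage factors $s_{(i)}$. Put $S=\sum\pi_is_{(i)}^2y_iy_i^T$. We use an argument of Ball and Barthe [22]. By the Cauchy–Binet formula,
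$$\det S=\sum_{|H|=d}P(H)\prod_{i\in H}s_{(i)}^2,\qquad P(H)=\det\sum_{i\in H}\pi_iy_iy_i^T .$$
Here $P$ is a probability distribution, and it includes $i$ with probability $1-\det(I-\pi_iy_iy_i^T)=d\pi_i$. Jensen's inequality and (S.7) give
$$\log\det S\ge2d\sum_i\pi_i\log s_{(i)}\ge-(4\log2)\,d/N. \tag{S.9}$$

**Step 5: the cost of blocking.** Let $J$ be the sum of (S.8) over the classes, and $W$ the sum of all the $W_j$. Stack the rows $\sqrt{\mu/N}\,\bar y_j^T$, $j\ge1$, of the classes in a matrix $G$. Then
$$S=W+G^TG,\qquad J=W+G^TR^TRG.$$
The matrix $R$ has one $N\times N$ diagonal block for each class, with $1/2$ on its diagonal and $-1/2$ just below. Thus $\|R\|\le1$ and $\det(R^TR)\ge2^{-4N}$.

Put $D=I-R^TR\ge0$, so that $J=S-G^TDG$. Since $GS^{-1}G^T\le I$,
$$\frac{\det J}{\det S}=\det\big(I-D^{1/2}GS^{-1}G^TD^{1/2}\big)\ge\det(I-D)\ge2^{-4N}.$$
Rescale the measure to mass one and use (S.9). This yields
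$$d\log\text{Eff}(K)\ge-\big(4\log2+\tfrac12\big)\frac dN-4N\log2\ge-7\sqrt d,$$
where the last step uses $1\le N/\sqrt d\le\sqrt2$.

**Step 6: the upper bound.** By S.1 we may take $r\equiv1$. Let $p=d+2$, and let $Q$ be a $d\times p$ matrix with orthonormal rows orthogonal to $(1,\dots,1)$ and $(1,2,\dots,p)$. Let $K$ be the simplex with vertices $(i,Qe_i)$, $i=1,\dots,p$. The uniform design on its vertices has $J_{\rm kn}=I/p$.

The section $K_u$ consists of the points $Q\lambda$, where $\lambda$ is a probability vector with $\sum i\lambda_i=u$. An extreme such vector has the form $(1-t)e_i+te_j$ with $0\le t\le1/2$, and then $|u-i|\le tp$.

Put $\eta=p^{-1/2}\le1/2$, and define $g(u)\in\mathbb R^p$ by $g_i=(\eta-|i-u|/p)_+$. Comparison with an integral gives $\|g\|^2\le\eta^2+2p\eta^3/3$. At an extreme vector, $t+g_i\ge\max(t,\eta)$, so
$$\|\lambda-g\|^2\le1-2(1-t)(t+g_i)+\|g\|^2\le1-2\eta(1-\eta)+\|g\|^2\le1-\tfrac43\eta+3\eta^2 .$$
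By convexity and $\|Q\|=1$, the same bound holds for $\|x-Qg(u)\|^2$ on $K$, and hence for $\operatorname{tr}J_{\rm un}$ of every design. The inequality $(\det J_{\rm un})^{1/d}\le\operatorname{tr}J_{\rm un}/d$ completes the proof. ∎

### S.7. Proof of Theorem 3.4

Take $\delta$ small enough that $\mathcal N_{\rm un}(\delta)\subset\Theta\times\mathcal F$. Positive constants $C,c$ may depend on the covariate distribution and the inputs of the algorithm. All bounds are uniform over $\mathcal N_{\rm un}(\delta)$.

**Step 1: the pilot fit.** A bounded subset of $C^2(T)$ can be covered by $\exp(C\epsilon_0^{-1/2})$ sup-norm balls of radius $\epsilon_0$ [23]. The set searched in Stage 1 therefore has at most $\exp(Ck_0^{1/5})$ elements.

Let $p$ be the true regression function and $f$ a candidate. The variable $(Y-f)^2-(Y-p)^2$ is bounded by 1 in absolute value, has mean $\sigma^2=E(f-p)^2$, and has variance at most $4\sigma^2$. By Bernstein's inequality, its pilot average differs from $\sigma^2$ by more than $\sigma^2/2+t$ with probability at most $2e^{-k_0t/18}$.

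Take $t$ to be a large multiple of $\epsilon_0^2$, apply a union bound, and compare the fit $\tilde p$ with a candidate within $\epsilon_0$ of $p$. By (A1), outside an event of probability $\exp(-k_0^{1/5})$,
$$\int_K(\tilde p-p)^2dz\le C\epsilon_0^2. \tag{S.10}$$
Assume (S.10) from now on.

**Step 2: the pilot index and link.** Put $e=\tilde\theta-\theta$. If $e\ne0$, let $\zeta=(e,-\tilde\theta^Te)/\|e\|$, a vector of bounded length. Along $\zeta$, the function $\tilde p$ is constant, while $p$ decreases at rate at least $\|e\|/\Lambda$. Compare $\tilde p-p$ on a fixed interior ball and on its translate by a small fixed multiple of $\zeta$. Then (S.10) gives $\|e\|\le C\epsilon_0$.

With $H=\tilde F-F$, it follows that $\int_KH(\tilde u(z))^2dz\le C\epsilon_0^2$. Every point of $K^q$ is the centre of a ball of fixed radius inside $K$. Hence, for some fixed $\kappa>0$ and all $v\in\tilde u(K^q)$,
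$$\int_{v-2\kappa}^{v+2\kappa}H^2\le C\epsilon_0^2 .$$
Let $|t-v|\le\kappa$ and $\lambda=\epsilon_0^{2/5}$, which is less than $\kappa$ for large $k$. Taylor's formula on $[t-\lambda,t+\lambda]$, with $|H''|\le2\Lambda$, gives $\lambda H(t)^2+\lambda^3H'(t)^2\le C(\epsilon_0^2+\lambda^5)$. Thus
$$|H|+|H'|\le C\epsilon_0^{2/5}\quad\text{within distance }\kappa\text{ of }\tilde u(K^q). \tag{S.11}$$

**Step 3: the plan.** At $(\theta_0,F_0)$, choose $\xi$ with $\operatorname{tr}\{BJ_{\rm un}(\xi)^{-1}B^T\}<V_{\rm un}(B)+\epsilon/2$. Draw $q$ levels independently from $\xi$, and at each level draw $q$ independent points from the conditional distribution. Form the matrix of this array as in the algorithm, using $(\theta_0,F_0)$. It is an average of $q$ independent bounded matrices with mean $(1-1/q)J_{\rm un}(\xi)$. So there are arrays whose matrices tend to $J_{\rm un}(\xi)$ as $q\to\infty$.

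Contracting these arrays by the factor $1-2/q$ towards the interior point preserves both this limit and the equality of levels. Fix a large $q$. Subtract $(\tilde\theta-\theta_0)^Tx$ from the last coordinate of each point, so that its pilot index equals its former level. For small $\delta$ and large $n$, the points lie in $K^q$. By (S.11), replacing $F_0$ by $\tilde F$ changes the matrix by $O(\delta)+o(1)$. A plan therefore exists, and the chosen plan satisfies
$$\operatorname{tr}(B\tilde J^{-1}B^T)\le V_{\rm un}(B)+\epsilon. \tag{S.12}$$

**Step 4: matching.** Condition on the pilot. For large $n$, every cell lies in $K$ and has probability at least $c\,\omega^m/M$. Since $\omega^{m+1}=k/n$, the expected number of rows of its group that it contains is at least $c/\omega$.

The $M$ cells of a group are disjoint. By a union bound over subsets, more than $\sqrt\omega\,M$ of them are empty with probability at most $2^M\exp(-cM/\sqrt\omega)\le e^{-M}$. Outside an event of probability $q^2e^{-M}$, at least $(1-q^2\sqrt\omega)M$ values of $t$ are kept. Since $D_{tij}=x_{ij}-\bar x_{i\cdot}+O(\omega)$, we then have $A=k\{\tilde J+o(1)\}$. In particular $A\ge kI/(2q)$ for large $n$.

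**Step 5: the risk.** Condition also on all covariates. The selected responses are independent, with
$$E(Y_{tij})=F(v_{ti})-F'(v_{ti})\,e^Tx_{tij}+O(\|e\|^2+1/k).$$
We have $\sum_jD_{tij}=0$ and $\sum_jD_{tij}x_{tij}^T=\sum_jD_{tij}^{\otimes2}$. By (S.11), the conditional bias of $\hat\theta$ is
$$A^{-1}\sum w_iH'(v_{ti})D_{tij}^{\otimes2}\,e+O(\|e\|^2+1/k)=O(\epsilon_0^{7/5})=O(k^{-0.532})=o(k^{-1/2}).$$

Also $E(Y_{tij})=\tilde F(v_i)+o(1)$, so $\sum w_iD_{tij}Y_{tij}$ has conditional covariance $k\{\tilde J+o(1)\}$. The conditional covariance of $\hat\theta$ is therefore $k^{-1}\{\tilde J^{-1}+o(1)\}$. By (S.12), $k$ times the conditional risk is at most $V_{\rm un}(B)+\epsilon+o(1)$.

Finally, $\hat\theta$ is bounded by a constant in every case, and the events excluded in Steps 1 and 4 have probability $o(1/k)$. They do not affect the limit. ∎
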